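# Latent Variable Graphical Model Selection: Penalized Likelihood Matches an Oracle Graphical Lasso with Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian graphical model selection when some variables are hidden. The standard estimator, due to Chandrasekaran, Parrilo and Willsky, fits a sparse-minus-low-rank precision matrix by penalized likelihood. With $p$ observed variables and $n$ samples, its selection guarantee requires $n\gtrsim p$ and edge weights of order at least $\sqrt{p/n}$. Both requirements were questioned when the estimator was published in 2012.

We show that the estimator needs neither. For a bounded number of incoherent hidden variables of arbitrary strength, it recovers the graph from $O(\theta^{-2}\log p)$ samples, where $\theta$ is the smallest edge weight. The same solution recovers the number of hidden variables once their strength exceeds order $\sqrt{p/n}$, even when $p\gg n$. Both thresholds are optimal up to constants. The reason is that the sparse estimate agrees, up to a lower-order entrywise error, with the graphical lasso of an oracle who observes the hidden variables. Under a stability condition on the graph, this also gives a sharp criterion for successful selection, and the criterion does not involve the hidden variables.

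## 1 Introduction

Imagine that we record $p$ variables with a sparse dependence graph, while $r$ further variables that influence many of them go unrecorded. How many samples does it take to learn the graph? In the Gaussian case, the data are independent vectors

$$x_t=Bf_t+z_t,\qquad f_t\sim N(0,I_r),\quad z_t\sim N(0,\Gamma),\qquad 1\le t\le n, \tag{1}$$

where $f_t$ is hidden and independent of $z_t$, and $B\in\mathbb R^{p\times r}$ has rank $r$. The graph is the support of the sparse matrix $S^\star=\Gamma^{-1}$. The precision matrix of $x_t$ is typically dense. It has the form

$$(\Gamma+BB^\top)^{-1}=S^\star-L^\star,\qquad L^\star\succeq0,\quad \operatorname{rank}L^\star=r.$$

The goal is to recover the sign pattern of $S^\star$ and the rank of $L^\star$.

### 1.1 Penalized likelihood: limitations of prior results

Let $\hat\Sigma=n^{-1}\sum_t x_tx_t^\top$. Chandrasekaran, Parrilo and Willsky [1] proposed the convex program

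$$\underset{L\succeq 0,\ S-L\succ0}{\text{minimize}}\quad \langle\hat\Sigma,S-L\rangle-\log\det(S-L)+\rho\|S\|_1+\lambda\operatorname{tr}L, \tag{2}$$

where $S$ is symmetric and $\|S\|_1=\sum_{j,k}|S_{jk}|$. They proved that it selects the correct model under joint conditions on $S^\star$, $L^\star$ and the Fisher information. Even at bounded degree, their theorem needs $n\gtrsim p$ and edge weights $\gtrsim\sqrt{p/n}$. Without hidden variables, the graphical lasso [5] needs only $n\gtrsim\log p$ and edge weights $\gtrsim\sqrt{(\log p)/n}$ [6].

The published discussion of [1] drew attention to this gap [2, 3, 4]. Ren and Zhou [4] obtained the logarithmic rate with a different estimator, assuming that the entries of $L^\star$ are already below the noise level. Giraud and Tsybakov [3] reported simulations suggesting that the low-rank term in (2) may bring no improvement even at $p=n$. To our knowledge, the following question has remained open:

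> *Can the program (2) itself select the correct model at the logarithmic sample size of the graphical lasso?*

### 1.2 A detour: an oracle who sees the hidden variables

Stack the samples as the rows of $X=FB^\top+Z$. An oracle who knows $F$ can regress it out and run the graphical lasso on the residuals. If $Q\in\mathbb R^{n\times r}$ is an orthonormal basis of the column space of $F$, the oracle computes

$$\hat\Gamma=\tfrac1nX^\top(I-QQ^\top)X,\qquad S_{\rm or}=\arg\min_{S\succ0}\ \langle\hat\Gamma,S\rangle-\log\det S+\rho\|S\|_1. \tag{3}$$

The matrix $\hat\Gamma$ does not depend on $B$. We will show that (2) nearly reproduces $S_{\rm or}$, entry by entry. This remains true when the hidden variables are too weak to be estimated.

### 1.3 Models and main results

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{\rm row}$ for the largest $\ell_1$ norm of a row. The $k$th largest eigenvalue is $\lambda_k(\cdot)$.

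#### 1.3.1 Models and assumptions

Let $E$ be the support of $S^\star$, including the diagonal. Let $s$ be the largest number of nonzero entries in a row of $S^\star$, and let $\theta=\min_{(j,k)\in E}|S^\star_{jk}|$. Put $H=\Gamma\otimes\Gamma$.

**Assumption 1 (stability).** For some $\kappa\ge1$,

$$\|S^\star\|_{\rm row}\le\kappa,\qquad \|(H_{EE})^{-1}\|_{\rm row}\le\kappa,\qquad \sup_{t\in\mathbb R}\|(S^\star+\mathrm{i}tI)^{-1}\|_{\rm row}\le\kappa .$$

The second quantity, and the third at $t=0$, already appear in the analysis of the graphical lasso [6]. The supremum over $t$ is an additional requirement. It holds if $S^\star$ is diagonally dominant with margin $1/\kappa$. It also follows from the case $t=0$ if the off-diagonal entries of $S^\star$ are nonpositive. In that case $e^{-uS^\star}$ is entrywise nonnegative, and $(S^\star+\mathrm{i}tI)^{-1}=\int_0^\infty e^{-\mathrm{i}tu}e^{-uS^\star}du$.

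The *irrepresentability coefficient* of the graph is

$$\iota=\big\|H_{E^cE}(H_{EE})^{-1}\operatorname{sgn}(S^\star)_E\big\|_\infty .$$

Both $\iota$ and Assumption 1 concern $S^\star$ alone. The hidden variables enter through two numbers.

**Definition 1.** The *incoherence* $\mu\ge 1$ is the smallest number such that $\|u\|_\infty^2\le(\mu r/p)\|u\|^2$ for all $u$ in the column space of $B$. The *strength* is $\omega=\lambda_r(BB^\top)$.

The column space of $L^\star$ is that of $S^\star B$, so $\mu$ is also its incoherence up to powers of $\kappa$. Since $BB^\top\succeq\Gamma L^\star\Gamma$, we have $\omega\ge\lambda_r(L^\star)/\kappa^2$. However, $\lambda_r(L^\star)$ never exceeds $\kappa$, whereas $\omega$ can be of order $p$. We impose no bound on the norm or the condition number of $B$.

#### 1.3.2 Theoretical guarantees: when the number of hidden variables is constant

**Theorem 1.** *Suppose that Assumption 1 holds, that $\iota\le1-\alpha$, and that $\kappa,\mu,r,1/\alpha=O(1)$. For a large enough constant $C$, take*

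$$\rho=2C\sqrt{\frac{\log p}{n}},\qquad \lambda=\frac{\operatorname{tr}\Gamma}{n}+g,\qquad C\sqrt{\frac pn}\le g\lesssim\sqrt{\frac pn}+\frac pn .$$

*Assume $n\ge C'\theta^{-2}\log p$ and $p\ge C's^2\log p$ for a large enough constant $C'$. With probability $1-O(p^{-10})$, the program (2) has a unique minimizer $(\hat S,\hat L)$, and:*

1. *$\operatorname{sgn}\hat S=\operatorname{sgn}S^\star$, with*
$$\|\hat S-S^\star\|_\infty\lesssim\sqrt{\frac{\log p}{n}},\qquad \|\hat S-S_{\rm or}\|_\infty\lesssim\frac{\log p}{n}+\frac{\log p}{\sqrt{np}} .$$
2. *$\operatorname{rank}\hat L\le r$, with equality if $\omega\ge8g$.*

The theorem has several implications.

- *Logarithmic sample size.* Graph recovery needs $O(\theta^{-2}\log p)$ samples, with no condition on $\omega$.
- *Oracle equivalence.* If $\min(n,p)\gg\log^2p$, then $\|\hat S-S_{\rm or}\|_\infty=o(n^{-1/2})$. This is below the sampling error of a single entry.
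- *Rank recovery with $n\ll p$.* With $g=C\sqrt{p/n}$, the whole model is selected from $O(\theta^{-2}\log p+p/\omega^2)$ samples. The second term is negligible once $\omega\gtrsim\sqrt p$.
- *Tuning.* A large constant multiple of $\sqrt{p/n}+p/n$ is an admissible $\lambda$. The value of $\operatorname{tr}\Gamma$ matters only for reaching the optimal rank threshold when $p\gg n$.

The next proposition shows that both thresholds are optimal. It also shows that the low-rank term can be essential when $p\gg n$.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that the following hold for all large $n$ and $p$.*

1. *If $\theta\le1/2$ and $n\le c_0\theta^{-2}\log p$, no estimator recovers every graph with one edge of weight $\theta$ with probability $1/2$, even if $B=0$.*
2. *If $S^\star=I$ and $\omega\le c_0\sqrt{p/n}$, every test of $B=0$ against $B\in\{\pm\sqrt{\omega/p}\}^p$ has worst-case error probabilities summing to at least $1/2$.*
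3. *For even $p$ and $n\ge c_0^{-1}\log p$, there is a model in which, with probability $1-O(p^{-10})$, the program (2) recovers the graph and the rank, while the graphical lasso applied to $\hat\Sigma$ selects a wrong graph at every penalty level.*

#### 1.3.3 Theoretical guarantees: general settings and a converse

We now let $r$ and $\mu$ grow. Put

$$\ell=\mu r+\log p,\qquad g=\lambda-\frac{\operatorname{tr}\Gamma}{n},\qquad \zeta=\frac{\lambda\ell}{p}.$$

From here on, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\kappa$, except where we specialize to Theorem 1.

**Theorem 2.** *Let Assumption 1 hold and fix $\alpha\in(0,1)$. There are constants $C,c>0$, depending only on $\kappa$ and $\alpha$, with the following property. Suppose that*

$$g\ge C\sqrt{\frac pn},\qquad \rho\ge C\Big(\sqrt{\frac{\log p}{n}}+\zeta\Big),\qquad \theta\ge C\rho,\qquad s\rho+s^2\zeta\le c\min(1,\lambda). \tag{4}$$

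*Then the following hold with probability $1-O(p^{-10})$.*

1. *If $\iota\le1-\alpha$, the program (2) has a unique minimizer $(\hat S,\hat L)$, and*
$$\operatorname{sgn}\hat S=\operatorname{sgn}S_{\rm or}=\operatorname{sgn}S^\star,\qquad \|\hat S-S^\star\|_\infty\le4\kappa\rho,\qquad\|\hat S-S_{\rm or}\|_\infty\lesssim\zeta. \tag{5}$$
*Moreover, $\operatorname{rank}\hat L\le r$, with equality if $\omega\ge 8g$, and*
$$\|\hat L-L^\star\|\lesssim s\rho+\sqrt{\frac\ell n}+\sqrt{\frac{p}{n(1+\omega)}}+\frac{\lambda}{1+\omega}. \tag{6}$$
2. *If $\iota\ge1+\alpha$, neither $S_{\rm or}$ nor the sparse part of any minimizer of (2) has the sign pattern of $S^\star$.*

Thus, throughout the range (4), selection succeeds or fails according to whether $\iota$ lies below or above 1, exactly as it does for the oracle.

To interpret (4), take $\lambda\asymp\sqrt{p/n}+p/n$ and $\rho$ of the smallest admissible order. Then $\zeta\asymp\ell/n+\ell/\sqrt{np}$, and the last condition in (4) becomes

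$$\min(n,p)\gg s^2(\mu r+\log p). \tag{7}$$

When $s$, $\mu$ and $1/\theta$ are bounded, $r$ may therefore be a small constant fraction of $\min(n,p)$. Theorem 1 follows from this calculation, because $s\theta\le\kappa$.

**Remark 1.** The distribution of $F$ is used only for the lower bound on the rank and for (6). All other conclusions hold for any rank-$r$ matrix $F$ independent of $Z$. This covers discrete batch effects and time trends.

## 2 Strategy and novelty

We construct a candidate solution and verify its optimality. The difficulty lies in the low-rank part. When $p\gg n$, it need not be close to $L^\star$, and its rank need not be predictable, so an expansion around $(S^\star,L^\star)$ is not available. We instead eliminate $L$ exactly. What remains is the oracle's estimating equation plus a remainder. The spectral norm of this remainder can diverge, but we show that its entries are small.

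Throughout the proofs we assume (4), with $C$ large and $c$ small. Hidden constants do not depend on $C$ or $c$.

### 2.1 Exact optimality conditions

**Lemma 1.** *Let $(S,L)$ be feasible with $\operatorname{sgn}S=\operatorname{sgn}S^\star$. Suppose that $W=\hat\Sigma-(S-L)^{-1}$ satisfies*

$$W_E=-\rho\operatorname{sgn}(S^\star)_E, \tag{8a}$$
$$W\preceq\lambda I,\qquad(\lambda I-W)L=0. \tag{8b}$$

*If $\|W_{E^c}\|_\infty<\rho$, then $(S,L)$ is the unique minimizer of (2). If $\|W_{E^c}\|_\infty>\rho$, then no minimizer of (2) has a sparse part with the sign pattern of $S^\star$.*

The proof is in Appendix B.1.

### 2.2 Eliminating the low-rank part

For a symmetric matrix $T$, write $T=T_+-T_-$ for its decomposition into positive and negative parts. Given $S\succ0$, always write $\Theta=S^{-1}$, and define

$$T=S^{1/2}(\lambda I+\Theta-\hat\Sigma)S^{1/2},\qquad \Psi(S)=\Theta^{1/2}T_-\Theta^{1/2},\qquad L(S)=S-(\Theta+\Psi(S))^{-1}. \tag{9}$$

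**Lemma 2.** *The pair $(S,L(S))$ is feasible and satisfies (8b). The ranks of $L(S)$ and $\Psi(S)$ both equal the number of eigenvalues of $\hat\Sigma-\Theta$ that exceed $\lambda$.*

*Proof.* We have $L(S)=S^{1/2}[I-(I+T_-)^{-1}]S^{1/2}\succeq0$ and $S-L(S)\succ0$. Also $W=\hat\Sigma-\Theta-\Psi(S)$, so $\lambda I-W=\Theta^{1/2}T_+\Theta^{1/2}\succeq0$. The identity $T_+T_-=0$ gives $(\lambda I-W)L(S)=0$. The rank statement is Sylvester's law of inertia. ∎

To bring in the oracle, write

$$\hat\Sigma=\tilde B\tilde B^\top+\hat\Gamma,\qquad \tilde B=X^\top Q/\sqrt n,$$

and define the *remainder* $D(S)=\tilde B\tilde B^\top-\Psi(S)$. At the pair $(S,L(S))$,

$$W=\hat\Gamma+D(S)-S^{-1}. \tag{10}$$

Hence (8a) is the graphical lasso equation on $E$, with input $\hat\Gamma+D(S)$.

### 2.3 The oracle equation

Let $\mathcal S$ be the set of symmetric matrices supported on $E$ with $\|S-S^\star\|_\infty\le4\kappa\rho$. Since $\theta\ge C\rho$, they all have the sign pattern of $S^\star$. The next lemma is a variant of the construction in [6], and is proved in Appendix B.2.

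**Lemma 3.** *For each symmetric $M$ with $\|M-\Gamma\|_\infty\le\rho$, there is a unique $\mathcal G(M)\in\mathcal S$ such that*

$$(M-\mathcal G(M)^{-1})_E=-\rho\operatorname{sgn}(S^\star)_E .$$

*For two such inputs, and for $\|\cdot\|_\bullet$ equal to either $\|\cdot\|_\infty$ or $\|\cdot\|_{\rm F}$,*

$$\|\mathcal G(M)-\mathcal G(M')\|_\bullet\le2\kappa\|(M-M')_E\|_\bullet. \tag{11}$$

*Furthermore,*

$$\|(M-\mathcal G(M)^{-1})_{E^c}\|_\infty=\iota\rho+O(\|M-\Gamma\|_\infty+s\rho^2). \tag{12}$$

### 2.4 Properties of the remainder

The following is the main technical result. Its proof is in Appendix C.

**Lemma 4 (entrywise control).** *There is a constant $C_1$, depending only on $\kappa$, such that the following holds with probability $1-O(p^{-10})$. One has $\|\hat\Gamma-\Gamma\|_\infty\lesssim\rho/C$, and*

$$\|D(S)\|_\infty\le C_1\zeta\qquad\text{for all }S\in\mathcal B:=\{S\in\mathcal S:\ \|S-\mathcal G(\hat\Gamma)\|_\infty\le2\kappa C_1\zeta\}.$$

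Two features of the proof are worth pointing out.

- *No eigengap is needed.* We write $D(S)$ as an integral of matrices of rank at most $r$, along a contour through the origin. Eigenvalues of $T$ may be arbitrarily close to this contour. The integrand stays bounded because $t\mapsto t_+$ vanishes at the crossing point.
- *The set $\mathcal B$ is centered at the oracle solution.* That solution is random, but it changes little when one variable is left out. This permits a leave-one-out argument that is uniform over $\mathcal B$.

The low-rank part is handled by the next lemma, proved in Appendix D.

**Lemma 5.** *With probability $1-O(p^{-10})$, every $S\in\mathcal S$ satisfies $\operatorname{rank}L(S)\le r$, with equality if $\omega\ge8g$, and (6) holds with $L(S)$ in place of $\hat L$.*

### 2.5 Proof of Theorem 2

Work on the events of Lemmas 4 and 5. For $S\in\mathcal B$,

$$\|\hat\Gamma+D(S)-\Gamma\|_\infty\lesssim\rho/C .$$

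The map $S\mapsto\mathcal G(\hat\Gamma+D(S))$ is therefore well defined on the compact convex set $\mathcal B$. It is continuous, and by (11) and Lemma 4 it maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $\hat S$. Put $\hat L=L(\hat S)$.

This pair satisfies (8a) by (10), and (8b) by Lemma 2. By (12),

$$\Big|\,\|W_{E^c}\|_\infty-\iota\rho\,\Big|\le O(1/C+c)\,\rho\le\alpha\rho/2 .$$

Lemma 1 now shows that $(\hat S,\hat L)$ is the unique minimizer if $\iota\le1-\alpha$. It also shows that no minimizer has the correct signs if $\iota\ge1+\alpha$.

Next consider the oracle. The matrix $\mathcal G(\hat\Gamma)$ is the unique minimizer of the strictly convex function $\langle\hat\Gamma+\rho\operatorname{sgn}S^\star,S\rangle-\log\det S$ over matrices supported on $E$. So if $S_{\rm or}$ has the correct signs, it equals $\mathcal G(\hat\Gamma)$. By (12), $\mathcal G(\hat\Gamma)$ satisfies the optimality conditions of (3) when $\iota\le1-\alpha$, and violates them when $\iota\ge1+\alpha$.

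Finally, (5) follows from $\hat S\in\mathcal B$, and Lemma 5 gives the claims about $\hat L$. ∎

## 3 Prior art

The closest work is [1]. Its proof controls the sampling error in spectral norm, which is the source of the factor $\sqrt{p/n}$. Meng, Eriksson and Hero [7] bounded the Frobenius error of the same estimator, and Xu, Ma and Gu [8] did so for a nonconvex variant. These bounds do not give exact selection at the entrywise rate.

Other procedures attain logarithmic dependence on $p$ in particular regimes. One approach treats $L^\star$ as an entrywise small perturbation [4, 9]; see also [10]. Another removes or downweights the leading principal components before estimating the sparse structure [11, 12]. These approaches rely on $p$ being large enough to make the remaining effect of the hidden variables negligible. Theorem 2 has no bias term that persists as $n\to\infty$. It applies at every strength and every ratio $p/n$ subject to (7), and it obtains the graph and the rank from one convex program without thresholding. On the other hand, thresholded procedures such as [4] do not need irrepresentability, which (2) does by part 2 of Theorem 2.

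Several of our tools are borrowed. Eliminating the factors through an eigenvalue problem is classical in maximum likelihood factor analysis [13]. Lemma 3 and the use of Brouwer's theorem follow the primal–dual witness argument of [6]. Leave-one-out arguments for entrywise bounds were developed in [14, 15], among others. Certifying a nuclear-norm-penalized solution through a surrogate controlled by such arguments was done for matrix completion in [16] and for robust PCA in [17]. Those two results concern least squares with independent noise entries, and they require a lower bound on the signal's singular values. Parts 1 and 2 of Proposition 1 use standard arguments, as in [18, 19], and are included for completeness.

## 4 Discussion

We have shown that the penalized likelihood (2) loses nothing, to first order, by not observing the hidden variables when it estimates the graph. Some questions remain.

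- *Dependence on the degree and the rank.* Condition (7) contains the product $s^2\mu r$. We do not know whether $s\mu r$ suffices for this estimator.
- *Weak edges.* Our comparison with the oracle uses $\theta\ge C\rho$ to fix the active set. It would be useful to have a version that allows arbitrarily small edges.
- *Smaller trace penalties.* If $\lambda$ is below the top of the noise spectrum, the low-rank part also fits noise. Our analysis does not determine whether the graph is still recovered.

## Appendix A. Preliminaries

### A.1 Consequences of the assumptions

Put

$$\tau=\sqrt{p/n},\qquad\bar\lambda=\min(1,\lambda),\qquad\varepsilon=\sqrt{(\log p)/n}+r/n .$$

A symmetric matrix satisfies $\|\cdot\|\le\|\cdot\|_{\rm row}$, so the eigenvalues of $S^\star$ and $\Gamma$ lie in $[1/\kappa,\kappa]$. Hence $\lambda\ge\tau^2/\kappa+C\tau$ and $\zeta\ge\ell/(\kappa n)$. Together with (4), this gives

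$$\ell\le cp,\qquad \ell\le c\kappa n,\qquad \varepsilon\lesssim\min(\tau,\rho/C),\qquad \tau+\tau^2\lesssim\lambda,\qquad\tau^2\lesssim\lambda\bar\lambda. \tag{13}$$

We also have

$$\min(1,g)\ge\bar\lambda/2. \tag{14}$$

This is clear if $g\ge\lambda/2$. Otherwise $C\tau\le g<\operatorname{tr}\Gamma/n\le\kappa\tau^2$, which forces $\tau\ge1$ and $g\ge1$.

Every $S\in\mathcal S$ satisfies $\|S-S^\star\|_{\rm row}\le4\kappa s\rho\le 1/(2\kappa)$. Thus $S\succ0$, and a Neumann series gives

$$\|S\|_{\rm row}\le2\kappa,\qquad\|\Theta\|_{\rm row}\le2\kappa,\qquad\|\Theta-\Gamma\|_{\rm row}\lesssim s\rho. \tag{15}$$

### A.2 Leaving out one variable

Condition on $F$. By rotational invariance,

$$\tilde B=B_0+N,\qquad B_0=BF^\top Q/\sqrt n,\qquad N=Z^\top Q/\sqrt n,\qquad\hat\Gamma=Y^\top Y/n,$$

where $Y$ has $n-r$ independent $N(0,\Gamma)$ rows and is independent of $N$. For $1\le j\le p$, define

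$$\xi_j=YS^\star e_j/S^\star_{jj},\qquad Y^{(j)}=Y-\xi_je_j^\top .$$

Computing covariances shows that $\xi_j\sim N(0,I/S^\star_{jj})$ and that $\xi_j$ is independent of $(Y^{(j)},N)$. The rows of $Y^{(j)}$ have covariance $\Gamma-e_je_j^\top/S^\star_{jj}$. Set

$$\hat\Gamma^{(j)}=\frac{Y^{(j)\top}Y^{(j)}}n+\frac{e_je_j^\top}{S^\star_{jj}},\qquad h_j=\frac{Y^{(j)\top}\xi_j}n,\qquad\eta_j=\frac{\|\xi_j\|^2}n-\frac1{S^\star_{jj}} .$$

Expanding $Y^\top Y$ and $\xi_j^\top Y$ gives two exact identities:

$$\hat\Gamma-\hat\Gamma^{(j)}=h_je_j^\top+e_jh_j^\top+\eta_je_je_j^\top, \tag{16a}$$
$$e_j^\top S^\star(\hat\Gamma-\Gamma)=S^\star_{jj}\,(h_j+\eta_je_j)^\top. \tag{16b}$$

### A.3 Concentration bounds

**Lemma 6.** *With probability $1-O(p^{-10})$, the following hold.*

*(a) $\|\hat\Gamma-\Gamma\|_\infty\lesssim\varepsilon$. For every $j$, one has $\|h_j\|_\infty+|\eta_j|\lesssim\varepsilon$, $\|h_j\|\lesssim\tau$ and $\|Y^{(j)}\|\lesssim\sqrt n+\sqrt p$.*

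*(b) $-O(\tau)I\preceq\hat\Gamma-\Gamma\preceq(\operatorname{tr}\Gamma/n+O(\tau))I$.*

*(c) $\|N\|\lesssim\tau$ and $\tilde B^\top\tilde B\succeq\frac12B_0^\top B_0+n^{-1}\big(\operatorname{tr}\Gamma-O(\sqrt{p\ell})\big)I$.*

*(d) $\|u\|_\infty\lesssim\sqrt{\ell/p}\,\|u\|$ for every $u$ in the complex column space of $\tilde B$.*

*(e) $\|F^\top F/n-I\|\lesssim\sqrt{\ell/n}$.*

*Proof.* Let $A\in\mathbb R^{k\times q}$ have independent $N(0,\Sigma)$ rows with $\|\Sigma\|\le\kappa$. Bernstein's inequality and a net argument [20, Chapters 2 and 4] give, with probability $1-4e^{-t}$,

$$\|A^\top A-k\Sigma\|\lesssim\sqrt{k(q+t)}+q+t,\qquad \|AA^\top-(\operatorname{tr}\Sigma)I\|\lesssim\sqrt{q(k+t)}+k+t. \tag{17}$$

Take $t=12\log p$, which is at most $\min(n,p)$ by (13).

In (a), the bounds on $\hat\Gamma-\Gamma$ and $\eta_j$ follow from Bernstein's inequality and a union bound. The term $r/n$ accounts for $Y$ having $n-r$ rows. Given $\xi_j$, the vector $h_j$ is centered Gaussian with covariance at most $\kappa\|\xi_j\|^2I/n^2$, and $\|\xi_j\|^2\lesssim n$. This gives both bounds on $h_j$. The bound on $Y^{(j)}$ follows from (17).

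For (b), use the first bound in (17) if $p\le n$. If $p>n$, use the second bound for the upper estimate, and $\hat\Gamma-\Gamma\succeq-\kappa I\succeq-\kappa\tau I$ for the lower one. Part (e) also follows from (17).

For (c), let $U$ be an orthonormal basis of the column space of $B$. By (17),

$$\|N^\top N-(\operatorname{tr}\Gamma/n)I\|\lesssim\sqrt{p\ell}/n,\qquad\|U^\top N\|^2\lesssim\ell/n .$$

Combine these with $2|\langle B_0y,Ny\rangle|\le\frac12\|B_0y\|^2+2\|U^\top Ny\|^2$.

For (d), part (c) and $\ell\le cp$ give $\|\tilde By\|\gtrsim\|B_0y\|+\tau\|y\|$ for real $y$. By a chi-squared tail bound, every row of $N$ has norm $\lesssim\sqrt{\ell/n}=\tau\sqrt{\ell/p}$. Incoherence then yields

$$\|\tilde By\|_\infty\lesssim\sqrt{\ell/p}\,(\|B_0y\|+\tau\|y\|)\lesssim\sqrt{\ell/p}\,\|\tilde By\| .$$

For complex $y$, treat the real and imaginary parts separately. ∎

On this event, (16a) gives $\|\hat\Gamma-\hat\Gamma^{(j)}\|\lesssim\tau$. Recall that $\tau\le g/C$, and that $s\rho\le2cg$ by (14). Part (b) and (15) therefore imply

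$$\frac g2I\preceq\lambda I+\Theta-\Gamma'\preceq\Big(\lambda+\frac g2\Big)I\qquad\text{for all }S\in\mathcal S,\quad\Gamma'\in\{\hat\Gamma,\hat\Gamma^{(1)},\dots,\hat\Gamma^{(p)}\}. \tag{18}$$

## Appendix B. Proofs of the deterministic lemmas

### B.1 Proof of Lemma 1

Suppose that $\|W_{E^c}\|_\infty<\rho$. Then $-W/\rho$ is a subgradient of $\|\cdot\|_1$ at $S$. Together with (8b), this shows that $(S,L)$ is a minimizer.

Let $(S',L')$ be another minimizer. Strict convexity of $-\log\det$ gives $S'-L'=S-L$. The difference of the two objective values therefore equals

$$\big(\rho\|S'\|_1+\langle W,S'\rangle\big)+\langle\lambda I-W,L'\rangle .$$

Both terms are nonnegative, so both vanish. Hence $S'$ is supported on $E$ and $(\lambda I-W)L'=0$. The matrix $\Delta=S'-S=L'-L$ thus satisfies $\lambda\Delta=W\Delta$ and has at most $s$ nonzero entries per column. It follows that $\lambda\|\Delta\|_\infty\le s\rho\|\Delta\|_\infty$. Since $s\rho<\lambda$, we get $\Delta=0$.

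For the second claim, suppose that a minimizer $(S',L')$ has the correct signs. Consider the convex problem obtained from (2) by restricting the support to $E$ and replacing $\|S\|_1$ with $\langle\operatorname{sgn}S^\star,S\rangle$. The pair $(S',L')$ minimizes this problem locally, and hence globally. By (8), so does $(S,L)$. Strict convexity again gives $S'-L'=S-L$, so the two pairs have the same $W$. Optimality of $S'$ in (2) then forces $\|W\|_\infty\le\rho$. ∎

### B.2 Proof of Lemma 3

For $S=S^\star+\Delta\in\mathcal S$, write $S^{-1}=\Gamma-\Gamma\Delta\Gamma+\mathcal R(\Delta)$. The derivative of $\mathcal R$ in direction $V$ is

$$\Gamma V\Gamma-\Theta V\Theta=(\Gamma-\Theta)V\Gamma+\Theta V(\Gamma-\Theta).$$

By (15), $\mathcal R$ is $O(s\rho)$-Lipschitz in both $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm F}$. Since $\mathcal R(0)=0$, we also have $\|\mathcal R(\Delta)\|_\infty\lesssim s\rho^2$.

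The equation in the lemma is equivalent to

$$\Delta_E=(H_{EE})^{-1}\big[\Gamma-M-\rho\operatorname{sgn}S^\star+\mathcal R(\Delta)\big]_E. \tag{19}$$

The matrix $(H_{EE})^{-1}$ is symmetric, so its operator norm is at most $\kappa$ for both norms. It also preserves symmetry of its argument. For small $c$, the right side of (19) is thus a $\frac12$-contraction in both norms. Its entries are bounded by $2\kappa\rho+\frac12\|\Delta\|_\infty\le4\kappa\rho$. Banach's theorem gives existence and uniqueness, and subtracting two instances of (19) gives (11).

Off the support,

$$(M-S^{-1})_{E^c}=(M-\Gamma-\mathcal R(\Delta))_{E^c}+H_{E^cE}\Delta_E .$$

Substitute (19) and use $\|H\|_{\rm row}\le\kappa^2$ to obtain (12). ∎

## Appendix C. Analysis of the remainder

We prove Lemma 4 on the event of Lemma 6, intersected with the event (23) below. The bound on $\hat\Gamma-\Gamma$ follows from Lemma 6(a) and (13).

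Fix $S\in\mathcal S$ with $\|S-\mathcal G(\hat\Gamma)\|_\infty\le a\zeta$. The constant $a$ is chosen at the end, and hidden constants do not depend on it.

### C.1 A contour representation

Let $T_0=S^{1/2}(\lambda I+\Theta-\hat\Gamma)S^{1/2}$. By (15) and (18), its eigenvalues lie in $[g/(4\kappa),4\kappa\lambda]$. With $T$ as in (9),

$$T=T_0-S^{1/2}\tilde B\tilde B^\top S^{1/2}\preceq T_0,\qquad D(S)=\Theta^{1/2}(T_0-T_+)\Theta^{1/2}. \tag{20}$$

Let $\mathcal C$ be the positively oriented boundary of the half disc $\{\operatorname{Re}z\ge0,\ |z|\le8\kappa\lambda\}$. For every real $t\le4\kappa\lambda$, including $t=0$,

$$\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac z{z-t}\,dz=t_+,\qquad\Big|\frac z{z-t}\Big|\le2\quad\text{on }\mathcal C\setminus\{0\}.$$

Apply this to the eigenvalues of $T_0$ and $T$ to obtain

$$D(S)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}J_z\,dz,\qquad J_z=z\,\Theta^{1/2}\big[(zI-T_0)^{-1}-(zI-T)^{-1}\big]\Theta^{1/2}. \tag{21}$$

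Here $J_z=J_z^\top$ and $\|J_z\|\le8\kappa$. Define

$$G_z=(\lambda I+(1-z)\Theta-\hat\Gamma)^{-1}=S^{1/2}(T_0-zI)^{-1}S^{1/2}.$$

By (20) and the resolvent identity, the range of $J_z$ lies in the column space of $\Theta G_z\tilde B$. It remains to show that vectors in this space have small entries.

### C.2 Leave-one-out resolvents

Put $S^{(j)}=\mathcal G(\hat\Gamma^{(j)})$ if $\|\hat\Gamma^{(j)}-\Gamma\|_\infty\le\rho$, and $S^{(j)}=S^\star$ otherwise. The first case holds on the event of Lemma 6. Let

$$\Theta^{(j)}=(S^{(j)})^{-1},\qquad G^{(j)}_z=(\lambda I+(1-z)\Theta^{(j)}-\hat\Gamma^{(j)})^{-1}.$$

On that event, for $z\in\mathcal C$,

$$\|S^{(j)}-\mathcal G(\hat\Gamma)\|_{\rm F}\lesssim\sqrt s\,\varepsilon,\qquad\|G_z^{(j)}\|\lesssim\frac1{g+|z|},\qquad|1-z|\,\|G_z^{(j)}\|\lesssim\frac1{\bar\lambda}. \tag{22}$$

The first bound follows from (11), because the matrix in (16a) has at most $2s$ nonzero entries on $E$. For the second, (18) shows that the leave-one-out version of $T_0$ also has its spectrum in $[g/(4\kappa),4\kappa\lambda]$. This interval is at distance $\gtrsim g+|z|$ from $z$. The third bound follows from the second and (14).

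Let $\Pi_{j,z}$ be the orthogonal projector onto the span of the real and imaginary parts of the columns of $Y^{(j)}G_z^{(j)}\tilde B$. Set $\Pi_{j,z}=0$ if the inverse does not exist. This projector has rank at most $2r$ and depends only on $(Y^{(j)},N)$. Given these variables, $S^\star_{jj}\|\Pi_{j,z}\xi_j\|^2$ is therefore chi-squared with at most $2r$ degrees of freedom. Hence

$$\chi_z^2:=\max_jS^\star_{jj}\|\Pi_{j,z}\xi_j\|^2\qquad\text{satisfies}\qquad\mathbb E\,e^{\chi_z^2/4}\le p\,2^r .$$

By Jensen's inequality and Fubini's theorem, the average of $\chi_z^2$ over the deterministic contour $\mathcal C$ satisfies the same bound. Markov's inequality gives, with probability at least $1-p^{-10}$,

$$\oint_{\mathcal C}\chi_z^2\,|dz|\lesssim\lambda\ell. \tag{23}$$

This event does not depend on $S$.

### C.3 Delocalization

**Claim 1.** *Let $z\in\mathcal C$ and $v=G_zu$, where $u$ is in the complex column space of $\tilde B$. Then*

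$$\|v\|_\infty\lesssim\beta_z\|v\|,\qquad\text{where}\quad\beta_z=\sqrt{\frac\ell p}+\frac{\chi_z}{\sqrt p}+\frac{a\tau s\zeta}{\lambda\bar\lambda}.$$

*Proof.* We proceed in three steps.

**Step 1: reduction to $h_j^\top v$.** Multiply $G_z^{-1}v=u$ by $S^\star$ and rearrange:

$$(\lambda S^\star-zI)v=S^\star u+S^\star(\hat\Gamma-\Gamma)v-(1-z)S^\star(\Theta-\Gamma)v .$$

We have $\|(\lambda S^\star-zI)^{-1}\|_{\rm row}\lesssim1/\lambda$. On the imaginary axis this is Assumption 1, and on the arc it follows from a Neumann series. The three terms on the right are bounded as follows.

- By (18), $\|u\|\lesssim\lambda\|v\|$. Lemma 6(d) then gives $\|S^\star u\|_\infty\lesssim\lambda\sqrt{\ell/p}\,\|v\|$.
- By (16b), the $j$th entry of the second term is $O(|h_j^\top v|+\tau\|v\|_\infty)$.
- By (15), the entries of the third term are $O((1+\lambda)s\rho\|v\|_\infty)$, and $(1+\lambda)s\rho\le2c\lambda$.

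Since $\tau\le\lambda/C$, the multiples of $\|v\|_\infty$ can be absorbed on the left. This gives

$$\lambda\|v\|_\infty\lesssim\lambda\sqrt{\ell/p}\,\|v\|+\max_j|h_j^\top v|. \tag{24}$$

**Step 2: comparison with the leave-one-out vector.** Put $v^{(j)}=G_z^{(j)}u$. Then

$$v-v^{(j)}=G_z^{(j)}\big[(\hat\Gamma-\hat\Gamma^{(j)})-(1-z)(\Theta-\Theta^{(j)})\big]v. \tag{25}$$

By (15) and (22), the right side has norm $O(\tau/g+s\rho/\bar\lambda)\|v\|$. In particular, $\|v^{(j)}\|\le2\|v\|$.

For a finer bound, (16a) gives

$$\|(\hat\Gamma-\hat\Gamma^{(j)})v\|\lesssim|h_j^\top v|+\tau\|v\|_\infty .$$

Next write $\Theta-\Theta^{(j)}=\Theta^{(j)}(S^{(j)}-S)\Theta$, and split $S^{(j)}-S$ at $\mathcal G(\hat\Gamma)$. A symmetric matrix $\Delta$ supported on $E$ satisfies both $\|\Delta w\|\le\sqrt s\,\|\Delta\|_{\rm F}\|w\|_\infty$ and $\|\Delta\|\le s\|\Delta\|_\infty$. Apply the first inequality to $S^{(j)}-\mathcal G(\hat\Gamma)$ and the second to $\mathcal G(\hat\Gamma)-S$. We obtain

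$$\|(\Theta-\Theta^{(j)})v\|\lesssim s\varepsilon\|v\|_\infty+as\zeta\|v\| .$$

Insert these bounds in (25), and use $\tau\le g$ and $s\varepsilon\lesssim\bar\lambda$:

$$\|v-v^{(j)}\|\lesssim\frac{|h_j^\top v|}g+\|v\|_\infty+\frac{as\zeta}{\bar\lambda}\|v\|. \tag{26}$$

**Step 3: using independence.** The vector $Y^{(j)}v^{(j)}$ is fixed by $\Pi_{j,z}$. Therefore

$$|h_j^\top v^{(j)}|=\frac{|\xi_j^\top Y^{(j)}v^{(j)}|}n\lesssim\chi_z\frac{\sqrt n+\sqrt p}n\|v\|=\chi_z\frac{\tau+\tau^2}{\sqrt p}\|v\|\lesssim\frac{\lambda\chi_z}{\sqrt p}\|v\| .$$

Now combine (26) with $|h_j^\top v|\le|h_j^\top v^{(j)}|+O(\tau)\|v-v^{(j)}\|$. The coefficient of $|h_j^\top v|$ on the right is $O(1/C)$, so this term can be absorbed. Thus

$$|h_j^\top v|\lesssim\Big(\frac{\lambda\chi_z}{\sqrt p}+\frac{a\tau s\zeta}{\bar\lambda}\Big)\|v\|+\tau\|v\|_\infty .$$

Substitute this into (24) and absorb $\tau\|v\|_\infty$ once more. ∎

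### C.4 Completing the proof of Lemma 4

By (15) and Claim 1, every $w$ in the range of $J_z$ satisfies $\|w\|_\infty\lesssim\beta_z\|w\|$. So the rows of the orthogonal projector $P$ onto this range have norm $O(\beta_z)$. Since $J_z=J_z^\top$, we have $J_z=PJ_zP^\top$, and hence $\|J_z\|_\infty\lesssim\beta_z^2$.

The contour has length $O(\lambda)$. By (21), (23), (13) and (4),

$$\|D(S)\|_\infty\lesssim\frac{\lambda\ell}p+\frac{a^2\tau^2s^2\zeta^2}{\lambda\bar\lambda^2}\lesssim\zeta\Big(1+a^2\frac{s^2\zeta}{\bar\lambda}\Big)\le\zeta(1+a^2c).$$

Let $C_2$ be the overall hidden constant, which depends only on $\kappa$. Choosing $C_1=2C_2$, $a=2\kappa C_1$ and $c\le a^{-2}$ completes the proof. ∎

## Appendix D. Proof of Lemma 5

Work on the event of Lemma 6, and fix $S\in\mathcal S$.

**Rank.** Since $\tilde B\tilde B^\top$ has rank at most $r$, (18) gives

$$\lambda_{r+1}(\hat\Sigma-\Theta)\le\lambda_1(\hat\Gamma-\Theta)<\lambda .$$

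Next, $B_0B_0^\top=B(F^\top F/n)B^\top$, so Lemma 6(e) gives $\lambda_r(B_0B_0^\top)\ge\omega/2$. By Lemma 6(c) and (18),

$$\lambda_r(\hat\Sigma-\Theta)\ge\lambda_r(\tilde B\tilde B^\top)-\frac g2\ge\frac\omega4+\frac{\operatorname{tr}\Gamma}n-O(\tau)-\frac g2 .$$

This exceeds $\lambda$ when $\omega\ge8g$. Lemma 2 now gives both rank statements.

**Error.** For $P\succeq0$, put $\mathcal I(P)=(\Gamma+P)^{-1}$, which has norm at most $\kappa$. Write $\Psi=\Psi(S)$. By (15),

$$\|L(S)-L^\star\|\lesssim s\rho+\|\mathcal I(\Psi)-\mathcal I(BB^\top)\| .$$

Each of the following conditions implies $\|\mathcal I(P')-\mathcal I(P)\|\lesssim\delta$:

1. $\|P'-P\|\le\delta$.
2. $(1-\delta)(\Gamma+P)\preceq\Gamma+P'\preceq(1+\delta)(\Gamma+P)$.
3. $P'=APA^\top$ with $\|A-I\|\le\delta$.

We may assume that $\delta$ is small, since $\mathcal I$ is bounded. The first two cases are then immediate. The third follows from $\mathcal I(P')=A^{-\top}(A^{-1}\Gamma A^{-\top}+P)^{-1}A^{-1}$. We move from $BB^\top$ to $\Psi$ in three steps.

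*From $BB^\top$ to $B_0B_0^\top$.* By Lemma 6(e), condition 2 holds with $\delta\lesssim\sqrt{\ell/n}$.

*From $B_0B_0^\top$ to $\tilde B\tilde B^\top$.* For every $y$, the norms $\|\tilde B^\top y\|$ and $\|B_0^\top y\|$ differ by $O(\tau)\|\Gamma^{1/2}y\|$. So condition 2 holds with $\delta\lesssim\tau$ when $\tau\le1$. Also $\tilde B=(I+NB_0^\dagger)B_0$, where $\dagger$ denotes the pseudoinverse. So condition 3 holds with $\delta\lesssim\tau/\sqrt\omega$. The cost of this step is $O(\tau/\sqrt{1+\omega})$.

*From $\tilde B\tilde B^\top$ to $\Psi$.* By (20), $\|D(S)\|\lesssim\lambda$, so condition 1 bounds the cost by $O(\lambda)$. We show that the cost is also $O(\lambda/\omega)$, for which we may assume $\omega\gg\lambda$. In an orthonormal basis adapted to the column space of $\tilde B$, write

$$\tilde B\tilde B^\top=\begin{pmatrix}P_1&0\\0&0\end{pmatrix},\qquad\Psi=\begin{pmatrix}\Psi_1&\Psi_2^\top\\\Psi_2&\Psi_3\end{pmatrix}.$$

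Here $P_1\succeq(\omega/4)I$ by Lemma 6(c), and $\|\Psi_1-P_1\|+\|\Psi_2\|\lesssim\lambda$. In particular, $\Psi_1\succeq(\omega/8)I$. Since $\operatorname{rank}\Psi\le r$, we must have $\Psi_3=\Psi_2\Psi_1^{-1}\Psi_2^\top$. Therefore

$$\Psi=A\begin{pmatrix}\Psi_1&0\\0&0\end{pmatrix}A^\top,\qquad A=\begin{pmatrix}I&0\\\Psi_2\Psi_1^{-1}&I\end{pmatrix}.$$

Conditions 2 and 3 apply in turn with $\delta\lesssim\lambda/\omega$. The cost of this step is thus $O(\lambda/(1+\omega))$.

Adding the three costs proves (6). ∎

## Appendix E. Proof of Proposition 1

**Part 1.** Consider the $\binom p2$ precision matrices $I+\theta(e_je_k^\top+e_ke_j^\top)$. Any two of the resulting sample distributions have Kullback–Leibler divergence $O(n\theta^2)$. Fano's inequality gives the claim.

**Part 2.** Let $b$ be uniform on $\{\pm\sqrt{\omega/p}\}^p$, so that $X=fb^\top+Z$ with $f\sim N(0,I_n)$. Condition on the event $\|f\|^2\le2n$, whose probability $q$ tends to 1. This changes the law of $X$ by at most $1-q$ in total variation.

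Let $(f',b')$ be an independent copy of the conditioned pair. The second moment of the likelihood ratio under $B=0$ is

$$\mathbb E\,e^{\langle f,f'\rangle\langle b,b'\rangle}\le\mathbb E\,e^{\omega^2\langle f,f'\rangle^2/(2p)}\le q^{-1}\big(1-2n\omega^2/p\big)^{-1/2}.$$

The last step removes the conditioning on $f'$ and evaluates a Gaussian integral. For small $c_0$ and large $n$, the bound is close to 1. The total variation distance between the two laws of $X$ is then below $1/2$.

**Part 3.** Let $\Gamma$ be block diagonal with blocks $\begin{pmatrix}1&-1/4\\-1/4&1\end{pmatrix}$, and let $B=\frac12\mathbf 1$. The graph is a perfect matching. Assumption 1 holds with an absolute constant, and

$$\iota=0,\qquad s=2,\qquad\theta=4/15,\qquad\mu=r=1,\qquad\omega=p/4 .$$

Theorem 1 therefore shows that (2) recovers the graph and the rank.

The covariance $\Sigma=\Gamma+BB^\top$ equals $0$ on edges and $1/4$ on non-edges. With probability $1-O(p^{-10})$, we have $\|\hat\Sigma-\Sigma\|_\infty<1/8$. Suppose that the graphical lasso with input $\hat\Sigma$ and some penalty $\rho'$ returns a matrix $S$ with the correct support.

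Then $S^{-1}$ is block diagonal, so the optimality conditions on non-edges give $\rho'>1/8$. On an edge $(j,k)$, they give

$$\hat\Sigma_{jk}=(S^{-1})_{jk}-\rho'\operatorname{sgn}S_{jk}.$$

In a positive definite $2\times2$ block, $(S^{-1})_{jk}$ and $S_{jk}$ have opposite signs. Hence $|\hat\Sigma_{jk}|>\rho'>1/8$, which contradicts $|\hat\Sigma_{jk}|<1/8$. ∎
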